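# Pauli shadows keep time: learning Hamiltonian dynamics incoherently beyond the light cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random product inputs and random Pauli measurements suffice to learn low-entangling unitaries, but they fail on some circuits of linear depth. We ask what happens when the target is generated by a local Hamiltonian and is observed only at late times. We prove that, for every local Hamiltonian, every product input and every time $t$, a random Pauli measurement retains a $1/\mathrm{poly}(n,t)$ fraction of the quantum Fisher information about $t$. No assumption on chaos, spectrum or geometry is needed. We deduce that polynomially many snapshots from any late time window determine a generic lattice Hamiltonian, and hence its evolution, however entangling. Such data were previously known to determine the Hamiltonian only up to scale. We also show that a single observation time, or few-body correlators alone, can fail to do so.

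## I. Introduction

In incoherent learning, an unknown process is first measured, and a model is then fitted to the classical record. Jerbi et al. [1] studied the simplest such record, the Pauli shadow, obtained from random product inputs and random single-qubit measurements. They showed that it suffices for low-entangling unitaries, such as short-time evolutions of spin chains. They also found two GHZ-like circuits that it cannot distinguish without exponentially many samples.

Their obstruction is a relative phase between two branches that the measurement tells apart. This suggests a question. Time evolution consists entirely of relative phases, namely those between different energies. *Can a local Hamiltonian hide these phases in the same way, so that its state keeps moving while its Pauli shadow stands still?* We show that it cannot.

The answer removes the main obstacle to learning late-time dynamics. Rigorous algorithms that recover a whole Hamiltonian typically use short evolutions [2] or control during the evolution [3]. Without either, one can search for a conserved local operator [4]. The strongest result of this kind is due to Cedillo Vayson de Pradenne, Cotler and Huang [5], who recover generic Hamiltonians from Pauli shadows at arbitrarily long times, up to scale and sign. Energy conservation cannot supply these, and without them $e^{-iHt}$ remains unknown. To fit the unitary, Ref. [5] switches to coherent access and maximally entangled inputs. We complete the task with Pauli shadows alone, and also treat symmetric models for which the gap condition of Ref. [5] fails.

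Our Fisher bound has precedents for typical states. Tang, Vardhan and Wang [6] studied time estimation in chaotic systems using numerics and random-state models, and late-time bitstring statistics have been used to fit parameters in experiments [7]. Mao et al. [8] proved that random Pauli measurements are nearly optimal for metrology with Haar-random states. Their guarantee for all pure states uses adaptive measurements tailored to the state. To our knowledge, no inverse-polynomial bound was known for a fixed product measurement under arbitrary local dynamics.

## II. Background

We call an operator on $n$ qubits *local* if it is a real combination of at most $m$ non-identity Pauli strings, each of weight at most $k$. No geometry is assumed. A *field* is a real combination of strings of weight one. We write $|A|_1$ for the sum of the absolute Pauli coefficients, and $\|A\|_2^2=2^{-n}\mathrm{Tr}[A^\dagger A]$.

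A *model* $\mathcal A$ is a known linear subspace of the real span of $m$ such strings. The target $H$ belongs to the set $\mathcal A_1\subset\mathcal A$ of operators with coefficients in $[-1,1]$.

A *snapshot* from the window $[t,t+w]$, where $0<w\le1$, is taken as follows. We draw $\tau$ uniformly from the window, apply $e^{-iH\tau}$ to a fresh random product of single-qubit stabilizer states, and measure each qubit in a random Pauli basis. We record the time, input, bases and outcomes.

As in Ref. [1], a model $V$ of a unitary $U$ is judged by the cost $C_{\rm HST}=1-4^{-n}|\mathrm{Tr}[U^\dagger V]|^2$. For $U=e^{-iHs}$ and $V=e^{-i\hat Hs}$,

$$C_{\rm HST}\le\|U-V\|_2^2\le s^2\|\hat H-H\|_2^2 .$$

An accurate estimate of $H$ therefore gives the evolution at all polynomial times.

**Definition.** $H$ is *$\gamma$-rigid* in $\mathcal A$ if for every $D\in\mathcal A$ there is a real $c$ with

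$$\|D-cH\|_2\le\|[H,D]\|_2/\gamma .$$

It is *$\gamma$-rigid up to fields* if this holds with $D-cH-W$ on the left, for some field $W$ depending on $D$.

The first notion is the static commutator gap of Ref. [5]. Theorem 2.2 there gives $\gamma\ge1/\mathrm{poly}(n)$ with high probability for the random lattice ensembles it treats. This is what we mean by generic.

## III. Results

### A. Telling the time

Let $p_t$ be the outcome distribution of a random Pauli measurement on $e^{-iHt}|\psi\rangle$. Its Fisher information is $F(t)=\sum_y\dot p_t(y)^2/p_t(y)$, extended by continuity across zeros of $p_t$. The best possible measurement achieves $F_Q=4\,\mathrm{Var}_\psi(H)$.

**Theorem 1 (Pauli shadows keep time).** *For every local $H$, every product state $\psi$ and every $t\geq0$,*

$$F(t)\ \ge\ \frac{F_Q}{10^5\,81^k\,n\,m\,(3+|H|_1t)^4}.$$

If $F(t)$ is small, the measurement outcome nearly determines the energy. We show that locality makes this record nearly constant under the evolution, both forwards and backwards. The distribution would then have been at rest at time zero as well, which is impossible for a product state with an energy spread. The conclusion resembles the limit on weighing a closed system from within [9]. The proof is in Appendix B.1.

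### B. Learning at late times

**Theorem 2 (Power of late-time shadows (informal)).** *A number of snapshots polynomial in $n,m,2^k,t,1/w,1/\gamma$ and $1/\varepsilon$ yields an estimate $\hat H$ with the following properties, to accuracy $\varepsilon$.*

1. *For every $H$, the error $\hat H-H$ commutes with every local conserved quantity of $H$.*
2. *If $H$ is $\gamma$-rigid up to fields, the error is a field. All interactions are thus learned, with their scale and sign.*
3. *If $H$ is $\gamma$-rigid, the error vanishes.*

Every $H$ is rigid in the model $\mathbb RH$, so the scale of an otherwise known Hamiltonian can always be learned.

The theorem covers both models used in Ref. [1]. The transverse-field Ising chain is rigid when its coefficients are not too small, and for it the post-processing takes polynomial time. The Heisenberg chain has zero commutator gap among nearest-neighbor Hamiltonians, but statements 1 and 2 together identify it. Details are in Appendices B.2–B.5.

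### C. Limitations

**Theorem 3 (Limits of late-time shadows (informal)).**

1. *One observation time does not suffice. There is a rigid Ising chain for which distinguishing $H$ from $-H$ at time $\pi n/4$ takes $2^{\Omega(n)}$ snapshots.*
2. *A conserved field can remain exponentially hidden throughout a window. Even in a one-parameter model, learning can take $\Omega(\min\{t^2/n,(9/8)^n\})$ snapshots.*
3. *There is a 2-local $H$ such that, throughout a window, $H$ and $H/2$ have the same input-output correlators on every set of $n^{1/3}$ qubits, up to $e^{-\Omega(n^{1/3})}$.*

In the first example, the forward and backward evolutions are GHZ-like unitaries of the kind used in Ref. [1]. That obstruction therefore does occur in spin chains, and Theorem 2 shows that a window of inverse-polynomial width removes it. The third example shows that the usual use of shadows, estimating few-body observables, cannot give Theorem 2. The proofs are in Appendix C.

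## IV. Discussion

Entanglement growth alone does not prevent sample-efficient learning of Hamiltonian dynamics with shallow measurements. Whatever stays hidden must nearly commute with every local conservation law, and it cannot be the energy itself.

Our results assume noiseless data, and our polynomials are large. Outside solvable models, the post-processing may take exponential time. The worst-case decay of $F(t)/F_Q$ lies between $t^{-2}$ and $t^{-4}$, up to factors polynomial in $n$, and we leave the exact exponent open. Periodically driven systems, which conserve no energy, are a natural next case.

---

# Supplementary Material

## Appendix A: Preliminaries

Let $\mathcal S$ be the set of six single-qubit stabilizer states. For a vector $u$ on $N$ qubits, define

$$(Ju)(y)=3^{-N/2}\langle y|u\rangle,\qquad y\in\mathcal S^N .$$

The map $J$ is a tensor product of single-qubit isometries. For a unit vector, $|Ju|^2$ is the distribution of a random Pauli measurement. Functions on $\mathcal S^N$ are multiplied pointwise, and $\mathbb T$ denotes the unit circle. The Hellinger distance is

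$$h(u,v)=\big\||Ju|-|Jv|\big\|=\min_{r:\mathcal S^N\to\mathbb T}\|Jv-rJu\|\le\|u-v\| .$$

For unit vectors, the total variation distance satisfies $h^2/2\le\mathrm{TV}\le h$.

The *speed* of a Hermitian operator $D$ in a state $\psi$ is

$$\eta_\psi(D)=\min_{\lambda:\mathcal S^N\to\mathbb R}\|JD\psi-\lambda J\psi\|=\lim_{s\to0}\frac{h(\psi,e^{-iDs}\psi)}{|s|}.$$

The second equality follows by differentiating the modulus of each amplitude. The speed is a seminorm in $D$, and $F(t)=4\eta_{\psi_t}(H)^2$ for $\psi_t=e^{-iHt}\psi$.

We write $|A\rangle\!\rangle=(A\otimes I)|\Phi\rangle$, where $\Phi$ consists of $n$ Bell pairs. This vector has norm $\|A\|_2$. Measuring the second register prepares a uniformly random stabilizer product input, so a snapshot of $U$ is equivalent to a random Pauli measurement of $|U\rangle\!\rangle$. Hamiltonians act on the first register.

For an operator $O$ on a set $S$ of qubits with $\|O\|\le1$, put $\tilde O=J_SOJ_S^\dagger\otimes I$. Then $\|\tilde O\|\le1$ and $\tilde OJ=JO$. Moreover, $\tilde O$ commutes with multiplication by any function $g$ independent of $y_S$. For such $g$,

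$$\|JOv-gJOu\|\le\|Jv-gJu\|,\qquad\|gJOu\|\le\|gJu\|.\tag{A1}$$

Our first lemma uses conditional few-qubit states, as in Ref. [10]. Recovery up to a locally constant phase is also familiar from phase retrieval [11].

**Lemma A.1 (Multipliers are locally constant).** *Let $\mathbb K$ be $\mathbb T$ or $\mathbb R$. Suppose $\|Jv-\mu Ju\|\le\alpha$ for a $\mathbb K$-valued function $\mu$. For every set $S$ of qubits there is a $\mathbb K$-valued $\lambda_S$, independent of $y_S$, with*

$$\|Jv-\lambda_SJu\|\le\sqrt2\,3^{|S|}\alpha .$$

*Proof.* By fixing the outcomes outside $S$ and summing squares, we may assume that $S$ contains all $N$ qubits.

For $\mathbb K=\mathbb T$, choose a phase $z$ with $\langle zu|v\rangle\ge0$, and let $X=|u\rangle\langle u|-|v\rangle\langle v|$. Computing its two eigenvalues gives

$$\|X\|_{\rm tr}=\|v-zu\|\,\|v+zu\|\ge\|v-zu\|\,\frac{\|u\|+\|v\|}{\sqrt2}.$$

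The shadow inversion formula [12] reads

$$X=\sum_y\big(|Ju(y)|^2-|Jv(y)|^2\big)\bigotimes_i\big(3|y_i\rangle\langle y_i|-I\big).$$

Each tensor factor has trace norm 3. By Cauchy–Schwarz, $\|X\|_{\rm tr}\le3^Nh(u,v)(\|u\|+\|v\|)$. Hence $\lambda_S=z$ works.

For $\mathbb K=\mathbb R$, apply the first case to $u$ and $u-isv$, with $s\downarrow0$. The multiplier $e^{-is\mu}$ shows that $h(u,u-isv)\le s\alpha+O(s^2)$. On the other hand,

$$\min_{z\in\mathbb T}\|u-isv-zu\|=s\min_{\lambda\in\mathbb R}\|v-\lambda u\|+O(s^2).$$

Dividing by $s$ gives the claim. ∎

We need one multiplier that works after applying any one of many local operators. These operators can move amplitude to outcomes where $Ju$ vanishes and $\mu$ is uncontrolled. The next lemma resolves this.

**Lemma A.2 (Gluing).** *Assume the hypothesis of Lemma A.1. Let $P_0=I$, and let $P_1,\dots,P_M$ be Pauli strings of weight at most $k$, with $M\le2m$. Set*

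$$K=12\cdot9^k\sqrt m .$$

*There are $\mathbb K$-valued functions $\lambda,\lambda_0,\dots,\lambda_M$, with $\lambda_j$ independent of the qubits of $P_j$, such that for all $j\geq 0$,*

$$\|JP_jv-\lambda JP_ju\|\le K\alpha,\tag{A2}$$

$$\|(\lambda-\lambda_j)JP_ju\|\le K\alpha,\qquad\|(\lambda-\lambda_j)Ju\|\le K\alpha.\tag{A3}$$

*Proof.* Put $C=\sqrt2\,9^k$ and $a_j=JP_ju$. Let $\lambda_{ij}=\lambda_{ji}$ be given by Lemma A.1 for the union of the supports of $P_i$ and $P_j$, and let $\lambda_j=\lambda_{jj}$. By (A1),

$$\|(\lambda_j-\lambda_{ij})a_j\|\le\|(\lambda_j-\lambda_{ij})a_0\|\le2C\alpha .$$

Partition the outcomes into sets $\Omega_0,\dots,\Omega_M$ so that $|a_i|=\max_j|a_j|$ on $\Omega_i$. Define $\lambda=\lambda_i$ on $\Omega_i$. On that set,

$$|\lambda-\lambda_j||a_j|\le|\lambda_i-\lambda_{ij}||a_i|+|\lambda_{ij}-\lambda_j||a_j| .$$

The right side has norm at most $4C\alpha$. Summing squares over $i\ne j$ gives $\|(\lambda-\lambda_j)a_j\|\le4C\sqrt M\alpha$.

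By (A1), $\|JP_jv-\lambda_ja_j\|\le C\alpha$, which gives (A2). Finally,

$$\|(\lambda-\lambda_j)a_0\|\le\|(\lambda-\lambda_0)a_0\|+\|(\lambda_0-\lambda_j)a_0\|\le(4\sqrt M+2)C\alpha .$$

All these constants are at most $6C\sqrt{2m}=K$. ∎

## Appendix B: The power of late-time shadows

### 1. Fisher information

The central estimate says that the speed at one instant controls the motion at all other times.

**Lemma B.1 (A slow distribution stays close).** *For every state $\psi$, local $D$ and real $s$,*

$$h(\psi,e^{-iDs}\psi)\le K\eta_\psi(D)\,\big(|s|+|D|_1s^2\big).$$

*Proof.* Write $D=\sum_jd_jP_j$ and $\eta=\eta_\psi(D)$. Apply Lemma A.2 with $\mathbb K=\mathbb R$, $u=\psi$ and $v=D\psi$. The operator $\tilde D=\sum_jd_j\tilde P_j$ is Hermitian, and $e^{-i\tilde Ds}J=Je^{-iDs}$.

We show that $g_s=e^{-is\lambda}J\psi$ nearly solves the Schrödinger equation of $\tilde D$. Put $e_j=e^{-is\lambda}-e^{-is\lambda_j}$. Since $\tilde P_j$ commutes with $e^{-is\lambda_j}$,

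$$i\dot g_s-\tilde Dg_s=e^{-is\lambda}(\lambda J\psi-JD\psi)+\sum_jd_j\big(e_jJP_j\psi-\tilde P_j\,e_jJ\psi\big).$$

We have $|e_j|\le|s||\lambda-\lambda_j|$. By (A2) and (A3), the right side has norm at most $K\eta(1+2|D|_1|s|)$. Duhamel's formula gives

$$\|Je^{-iDs}\psi-g_s\|\le K\eta\,(|s|+|D|_1s^2).$$

The claim follows because $|g_s|=|J\psi|$. ∎

Call a state a *pair product* if it is a tensor product of at most $n$ states on one or two qubits each.

**Lemma B.2 (Product states move).** *Let $\omega$ be a pair product, and let $D$ be Hermitian with $\|D\|\le\Lambda$ and variance $\sigma^2$ in $\omega$. For $s_*=\pi/(2\Lambda)$,*

$$h(\omega,e^{-iDs_*}\omega)\ge\frac{\sigma}{13\sqrt n\,\Lambda}.$$

*Proof.* Put $\phi=e^{-iDs_*}\omega$ and $h=h(\omega,\phi)$. For each factor $\omega_S$ of $\omega$, the projector $O_S=I-|\omega_S\rangle\langle\omega_S|$ annihilates $\omega$. Lemma A.1 and (A1) then give $\|O_S\phi\|\le9\sqrt2\,h$. These projectors commute, so

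$$1-|\langle\omega|\phi\rangle|^2\le\sum_S\|O_S\phi\|^2\le162\,nh^2 .$$

Let $E,E'$ be independent outcomes of measuring $D$ in $\omega$. The left side equals $\mathbb E[1-\cos(s_*(E-E'))]$. Since $1-\cos x\ge2x^2/\pi^2$ on $[-\pi,\pi]$, it is at least $\sigma^2/\Lambda^2$. ∎

We now prove Theorem 1, in the robust form needed for learning.

**Theorem B.1.** *Let $D$ be local with $|D|_1\le\Lambda$. Suppose $\|e^{-iDs}\psi-\omega\|\le\zeta$ for some real $s$ and some pair product $\omega$. Then*

$$\sqrt{\mathrm{Var}_\omega(D)}\le26\sqrt n\,\Big[K\eta_\psi(D)\,(3+\Lambda|s|)^2+\Lambda\zeta\Big].$$

*Proof.* By the triangle inequality,

$$h(\omega,e^{-iDs_*}\omega)\le2\zeta+h(e^{-iDs}\psi,\psi)+h(\psi,e^{-iD(s+s_*)}\psi).$$

Put $x=2+\Lambda|s|$. Lemma B.1 bounds each of the last two terms by $K\eta_\psi(D)(x+x^2)/\Lambda$. Now use $x+x^2\le(x+1)^2$ and Lemma B.2. ∎

Theorem 1 follows by applying this to the state at time $t$, with $D=H$, $s=-t$ and $\zeta=0$, since $(26\cdot12)^2<10^5$.

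### 2. Summary of the algorithm

Let $q_G$ be the distribution of one snapshot when the Hamiltonian is $G$. We choose a finite net in $\mathcal A_1$ and apply the minimum-distance estimator to the corresponding distributions.

We use its standard guarantee [13]. Given $L$ candidate distributions and $O(\log(L/\delta)/\xi^2)$ samples from $q$, it returns, with probability at least $1-\delta$, a candidate $\hat q$ with

$$\mathrm{TV}(\hat q,q)\le3\min_i\mathrm{TV}(q_i,q)+\xi/2 .$$

### 3. Sample complexity analysis

We first show that agreement at two nearby times forces the difference of two Hamiltonians to have small speed. The two states need not be close to each other.

**Lemma B.3 (Two times).** *Let $H,G\in\mathcal A_1$, $D=G-H$ and $0<\Delta\le1/(2m)$. Let $\psi,\phi$ be states and put $\chi=e^{-iH\Delta}\psi$. If $h(\psi,\phi)\le\alpha$ and $h(\chi,e^{-iG\Delta}\phi)\le\alpha$, then*

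$$\eta_\chi(D)\le5K^2(\alpha/\Delta+m^2\Delta).$$

*Proof.* Apply (A2) to $\psi,\phi$ with $\mathbb K=\mathbb T$. Taking a linear combination over $j$ gives

$$h\big((I-i\Delta G)\psi,(I-i\Delta G)\phi\big)\le2K\alpha .$$

Hence $h(e^{-iG\Delta}\psi,e^{-iG\Delta}\phi)\le2K\alpha+m^2\Delta^2$. By Taylor's theorem, $e^{-iG\Delta}\psi=e^{-iG\Delta}e^{iH\Delta}\chi$ lies within $2m^2\Delta^2$ of $v=(I-i\Delta D)\chi$. Therefore

$$h(\chi,v)\le\alpha':=3K\alpha+3m^2\Delta^2 .$$

Apply (A2) again, now to $\chi,v$, and call the resulting phase function $r$. Put $a=J\chi$ and $b=JD\chi$. The case $j=0$ reads

$$\|b+i(1-r)a/\Delta\|\le K\alpha'/\Delta.\tag{B1}$$

The cases $j\ge1$ give $\|(1-r)JP_j\chi\|\le K\alpha'+2m\Delta$. Since $|D|_1\le2m$,

$$\|(1-r)b\|\le2m(K\alpha'+2m\Delta).\tag{B2}$$

Multiply the vector in (B1) by $(1+\bar r)/2$, which has modulus at most one. Its second term becomes $(\mathrm{Im}\,r)\,a/\Delta$, a real function times $a$. Its first term changes by at most half the bound in (B2). Thus

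$$\eta_\chi(D)\le K\alpha'/\Delta+m(K\alpha'+2m\Delta)\le5K^2(\alpha/\Delta+m^2\Delta).\qquad∎$$

The next lemma is an analogue of the Wigner–Araki–Yanase theorem [14].

**Lemma B.4 (Slow operators respect conservation laws).** *Let $U$ be unitary and $\chi=|U\rangle\!\rangle$. For every Hermitian $D$ and every local $Q$ commuting with $U$,*

$$\|[Q,D]\|_2\le2K|Q|_1\,\eta_\chi(D).$$

*Proof.* The operator $O=Q\otimes I-I\otimes Q^T$ has at most $2m$ Pauli terms. Applying (A2) to $\chi$ and $D\chi$ with $\mathbb K=\mathbb R$ gives

$$\|JOD\chi-\lambda JO\chi\|\le2K|Q|_1\eta_\chi(D).$$

Here $O\chi=|[Q,U]\rangle\!\rangle=0$, while $OD\chi=|QDU-DUQ\rangle\!\rangle=|[Q,D]U\rangle\!\rangle$. ∎

The following is the formal version of Theorem 2.

**Theorem B.2.** *Let $t\ge0$ and $w,\gamma,\varepsilon,\delta\in(0,1]$. There is an estimator $\hat H\in\mathcal A_1$ using*

$$\mathrm{poly}(n,m,2^k,t,1/w,1/\gamma,1/\varepsilon)\,\log(2/\delta)$$

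*snapshots from $[t,t+w]$ with the following guarantee. For every $H\in\mathcal A_1$, with probability at least $1-\delta$, the error $D=\hat H-H$ satisfies:*

1. *$\|[Q,D]\|_2\le\varepsilon|Q|_1$ for every local $Q$ commuting with $H$.*
2. *If $H$ is $\gamma$-rigid up to fields, then $\|D-W\|_2\le\varepsilon$ for some field $W$.*
3. *If $H$ is $\gamma$-rigid, then $\|D\|_2\le\varepsilon$.*

*Proof.* Let $\Delta\le\min\{w/2,1/(2m)\}$ be chosen below. Put $\alpha=m^2\Delta^2$ and $\xi=\alpha^2/8$.

*Fitting the data.* We have $\mathrm{TV}(q_G,q_H)\le(t+1)\|G-H\|_2$. By the volume bound, $\mathcal A_1$ has a net of radius $\xi/(6(t+1))$ with at most $(1+12\sqrt m(t+1)/\xi)^m$ points. The minimum-distance estimator on this net gives $\mathrm{TV}(q_{\hat H},q_H)\le\xi$.

Let $h_\tau$ be the Hellinger distance between $|e^{-iH\tau}\rangle\!\rangle$ and $|e^{-i\hat H\tau}\rangle\!\rangle$. The integral of $h_\tau^2$ over the window is at most $2\xi w$. Some $\tau\in[t,t+w-\Delta]$ therefore satisfies $h_\tau^2+h_{\tau+\Delta}^2\le8\xi=\alpha^2$. Put $T=\tau+\Delta$ and $\chi=|e^{-iHT}\rangle\!\rangle$. Lemma B.3 gives

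$$\eta:=\eta_\chi(D)\le10K^2m^2\Delta .$$

*Conservation laws.* Lemma B.4 proves statement 1 once $2K\eta\le\varepsilon$. With $Q=H$, it also gives

$$\beta:=\|[H,D]\|_2\le2Km\eta .$$

*The scale.* Under either rigidity hypothesis, write $D=cH+W+E$ with $\|E\|_2\le\beta/\gamma$. For statement 3 we take $W=0$. If $|c|\le\varepsilon/(2m)$, then

$$\|D-W\|_2\le\varepsilon/2+\beta/\gamma.\tag{B3}$$

Otherwise, evolution under $D$ can undo the evolution under $H$. Put $s=-T/c$. Then $|s|\le s_0:=2m(t+1)/\varepsilon$, and $sD+TH=s(W+E)$. For Hermitian $A,B$ we have the standard bounds

$$\|e^{-iA}e^{-iB}-e^{-i(A+B)}\|_2\le\tfrac12\|[A,B]\|_2,\qquad\|e^{-iA}-e^{-iB}\|_2\le\|A-B\|_2 .$$

They show that $e^{-iDs}\chi$ lies within

$$\zeta=s_0\beta\,\big((t+1)/2+1/\gamma\big)$$

of $\omega=|e^{-isW}\rangle\!\rangle$. Since $W$ is a field, $\omega$ is a pair product. Since $D$ is traceless, its variance in $\omega$ is $\|D\|_2^2$. Theorem B.1 yields

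$$\|D\|_2\le26\sqrt n\,\big[K\eta(3+2ms_0)^2+2m\zeta\big].\tag{B4}$$

Each of $2K\eta$, $\beta/\gamma$ and the right side of (B4) is at most $\Delta$ times a fixed polynomial in the listed parameters. An inverse-polynomial $\Delta$ makes all three at most $\varepsilon/2$. Statements 2 and 3 then follow from (B3) or (B4), using the zero field in the latter case. Since $1/\xi$ is polynomial, so is the sample complexity. ∎

The same proof applies when all snapshots are taken at the two times $t$ and $t+\Delta$.

### 4. Rigid Hamiltonians

*Ising chains.* Let $\mathcal A$ be spanned by $P_{2j-1}=X_j$ and $P_{2j}=Z_jZ_{j+1}$, and let $H=\sum_{\ell=1}^{2n-1}b_\ell P_\ell$ with $g\le|b_\ell|\le1$. Only consecutive strings anticommute, and their products are distinct. As in Ref. [5],

$$\|[H,D]\|_2^2=4\sum_\ell(b_\ell d_{\ell+1}-b_{\ell+1}d_\ell)^2 .$$

Summing the differences of the ratios $d_\ell/b_\ell$ along the chain shows that $H$ is $(g^2/n)$-rigid.

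The next lemma allows arbitrary fields and on-site symmetries.

**Lemma B.5.** *Let $\mathcal A$ consist of all fields and two-qubit couplings on a connected triangle-free graph with $n\ge3$ vertices. Suppose every $3\times3$ coupling matrix of $H\in\mathcal A_1$ has least singular value at least $g$, where $0<g\le1$. Then $H$ is $\Omega(g^3/n^2)$-rigid up to fields.*

*Proof.* Put $\beta=\|[H,D]\|_2$. Take two edges meeting at a vertex. Let $M,M'$ be their coupling matrices in $H$, with rows indexed by the Pauli operators of the shared vertex. Write their coupling matrices in $D$ as $AM$ and $BM'$.

There are no triangles, so only these two edges contribute terms of $[H,D]$ acting on all three vertices. The coefficients of those terms are the components of $2i\,L(Me_\mu,M'e_\nu)$, where $e_\mu,e_\nu$ are coordinate vectors and

$$L(x,y)=x\times By-Ax\times y .$$

Hence $\|L\|=O(\beta/g^2)$.

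If $L=0$, taking the inner product with $x$ gives $x\times Ax=0$ for all $x$. Then $A=cI$, and consequently $B=cI$. The map $(A,B)\mapsto L$ is a fixed linear map in constant dimension. In general, therefore, $A$ and $B$ lie within $O(\beta/g^2)$ of a common $cI$.

For two pairs of edges that share an edge, the constants $c$ differ by $O(\beta/g^3)$. By connectivity, a single $c$ fits every edge with error $O(n\beta/g^3)$. Summing squares over at most $n^2$ edges proves the claim. ∎

*Heisenberg models.* Suppose in addition that $H$ commutes with $Q^\mu=\sum_j\sigma_j^\mu$ for $\mu=x,y,z$. Every field satisfies

$$\sum_\mu\|[Q^\mu,W]\|_2^2=8\|W\|_2^2 .$$

Statements 1 and 2 of Theorem B.2 give $\|[Q^\mu,W]\|_2\le3n\varepsilon$, so $\|\hat H-H\|_2\le3n\varepsilon$. The learner does not need to know that the symmetry is present.

### 5. Remarks on the computational complexity

For rigid $H$, the conservation method of Refs. [4, 5] reduces the net to a line. Use the two-time variant, put $U_\tau=e^{-iH\tau}$, and consider the quadratic form

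$$\Gamma(D)=\sum_{\tau\in\{t,t+\Delta\}}\|U_\tau DU_\tau^\dagger-D\|_2^2\ \ge\ \tfrac12\|U_\Delta DU_\Delta^\dagger-D\|_2^2\ \ge\ \frac{2\Delta^2}{\pi^2}\|[H,D]\|_2^2 .$$

It vanishes at $H$ and has an inverse-polynomial gap on $\mathcal A$. Its entries are determined by Pauli expectations of weight at most $2k$, which shadows estimate efficiently. Its lowest eigenvector therefore gives the line $\mathbb RH$ to any inverse-polynomial accuracy. Polynomially many points on that line can replace the net.

Selecting among these candidates requires only evaluating and sampling their snapshot distributions. The Ising chain generates matchgate circuits, up to Hadamard gates. For such circuits, with product inputs and product measurements, outcome probabilities and their marginals are computable in polynomial time [15]. The whole algorithm is then efficient. We make no such claim for general $H$.

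## Appendix C: Where late-time shadows fail

### 1. A single time

Take the Ising chain with $b_\ell=\sqrt{\ell(2n-\ell)}/n$, which is $n^{-2}$-rigid. These are perfect-state-transfer couplings [16], known to produce GHZ states in the Ising chain [17].

Define Majorana operators $f_{2j-1}=X_1\cdots X_{j-1}Z_j$ and $f_{2j}=X_1\cdots X_{j-1}Y_j$. Then $P_\ell=if_\ell f_{\ell+1}$, and

$$i[H,f_\ell]=2b_\ell f_{\ell+1}-2b_{\ell-1}f_{\ell-1}.$$

This generates the rotation of a spin $n-\frac12$ about the $y$ axis, with angular speed $4/n$. At $t=\pi n/4$ it maps $f_\ell$ to $\pm(-1)^\ell f_{2n+1-\ell}$, with a common sign. Every $P_\ell$ is thus mirrored, and $Z_1$ is mapped to $\pm iX^{\otimes n}Z_n$. The $P_\ell$ and $Z_1$ generate the full matrix algebra. Hence, up to a global phase,

$$e^{-iHt}=R\,(I\pm iX^{\otimes n})/\sqrt2 ,$$

where $R$ reverses the chain. The evolution under $-H$ has the opposite sign, and the two unitaries are orthogonal.

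We bound their distinguishability as in Ref. [1]. The reversal only relabels outcomes. With $a=J|I\rangle\!\rangle$ and $b=J|X^{\otimes n}\rangle\!\rangle$, the total variation distance is at most $\sum_y|a(y)||b(y)|$. On each qubit, two of the nine pairs of input and output bases give disjoint supports, and the other seven give identical distributions. The sum equals $(7/9)^n$, so $\Omega((9/7)^n)$ snapshots are necessary.

### 2. Hidden fields and the dependence on time

We use the central-spin model [18]. For $t\ge4$, let

$$V=\frac{\pi}{4t}Z_1\sum_{j\ge2}Z_j,\qquad H_\mu=V+\mu Z_1 .$$

For $\tau\in[t,t+1]$, put $\theta=\pi\tau/(4t)$ and $\Pi_\pm=(I\pm Z_1)/2$. Then

$$J|e^{-iH_\mu\tau}\rangle\!\rangle=e^{-i\mu\tau}a_++e^{i\mu\tau}a_-,\qquad a_\pm=J\big|\Pi_\pm\otimes(e^{\mp i\theta Z})^{\otimes(n-1)}\big\rangle\!\big\rangle .$$

On each qubit $j\ge2$, the two branches differ only for the basis pairs $XY$ and $YX$, where their overlap is $|\cos2\theta|\le1/2$. With $\kappa=(8/9)^{n-1}$,

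$$\sum_y|a_+||a_-|\le\frac12\Big(\frac{7+2|\cos2\theta|}{9}\Big)^{n-1}\le\frac\kappa2 .$$

Any two values of $\mu$ therefore give snapshot distributions within total variation distance $\kappa$. Each $H_\mu$ is rigid up to fields in $\mathrm{span}\{V,Z_1\}$, so the field in Theorem B.2 cannot be dropped.

Next compare $H_{1/5}$ with its multiple $5H_{1/5}=H_1+4V$. Since $e^{-4iVt}=\pm I$ and $\|4V\|_2\le\pi\sqrt n/t$, their Hellinger distance throughout the window is at most $\pi\sqrt n/t+\sqrt{2\kappa}$. Distinguishing them takes $\Omega(\min\{t^2/n,(9/8)^n\})$ snapshots.

Finally, let $\chi=|e^{-iH_1t}\rangle\!\rangle$. Choosing $\lambda=\pm1$ according to the larger branch gives

$$\eta_\chi(Z_1)^2\le4\sum_y\min\{|a_+|^2,|a_-|^2\}\le2\kappa .$$

Also $\eta_\chi(V)\le\|V\|_2$. Averaged over stabilizer product inputs, $H_1$ thus has $F(t)=O(n/t^2+\kappa)$, while $F_Q=\Omega(1)$. Polynomial decay with $t$ is therefore unavoidable in Theorem 1.

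### 3. Few-body correlators

Let $\ell=\lfloor n^{1/3}\rfloor$ and $H=\frac1{2\ell}\sum_{i<j}Z_iZ_j$, and put $M=\sum_jZ_j$. For $\tau\in[1,2]$, both $H$ and $H/2$ generate unitaries $U\propto e^{-i\theta M^2/2}$ with $1/(4\ell)\le\theta\le1/\ell$.

Let $P,P'$ be Pauli strings on a common set of $\ell$ qubits. Decompose $P'=\sum_{|q|\le\ell}O_q$, where $[M,O_q]=2qO_q$ and $\|O_q\|\le1$. Then

$$U^\dagger O_qU=O_q\,e^{2i\theta(qM+q^2)} .$$

The term $q=0$ does not depend on $\theta$. For $q\ne0$, the normalized trace over the remaining qubits produces a factor $\cos(2q\theta)^{n-\ell}$. Since $1/(2\ell)\le2|q|\theta\le2$, its modulus is at most $e^{-(n-\ell)/(8\ell^2)}$.

The correlators $2^{-n}\mathrm{Tr}[PU^\dagger P'U]$ of the two Hamiltonians therefore differ by at most

$$4\ell\,e^{-(n-\ell)/(8\ell^2)}=e^{-\Omega(n^{1/3})}.$$

Theorem B.2, applied with $\mathcal A=\mathbb RH$, nevertheless distinguishes them from polynomially many snapshots. This completes the proof of Theorem 3. ∎
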